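# A Necessary and Sufficient Graph Condition for Dynamics Concentration in Undirected Networks of Random Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large heterogeneous networks are often analyzed as if all nodes had the same averaged dynamics. For random nodes, Min, Pates and Mallada justified this when the algebraic connectivity diverges. We determine exactly on which undirected graphs it is justified in operator norm. The answer is given by one graph invariant, the *stochastic connectivity* $\mu$, which weighs the size of weakly attached node sets against their number. Suppose that the node dynamics are i.i.d. and nondegenerate, that their inverses are bounded near a compact set of frequencies, and that the averaged loop is uniformly nonsingular there. Then the transfer matrix concentrates around a deterministic one if and only if $\mu\to\infty$, and the limit is the homogeneous network of harmonic-mean nodes. On every connected $n$-node graph, edge weights growing faster than $\log^2 n$ suffice. This is sharp for rings, whose algebraic connectivity diverges only for weights growing faster than $n^2$. If the averaged network is uniformly stable and a sector condition holds at high frequency, large $\mu$ gives stability with high probability even when some nodes are unstable. When such nodes occur, the $\mathcal H_\infty$ norm diverges as $\mu\to0$. The sufficient conditions also cover random placement of a given list of nodes, and extend to Lipschitz nonlinear nodes with a contracting average.

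## 1. Introduction

Much of the performance theory of networked systems rests on a modal decomposition, which is available when the nodes are identical [3] or proportional [4]. Real networks satisfy neither assumption. It is therefore important to know when a heterogeneous network may be replaced by a homogeneous one, and which node dynamics the replacement should have.

Min, Pates and Mallada [1] answered this for tightly connected networks. As the algebraic connectivity $\lambda_2(L)$ of the graph Laplacian grows, the transfer matrix approaches a rank-one matrix determined by the harmonic mean of the nodes. For i.i.d. nodes the harmonic mean becomes deterministic as the network grows, so the response depends only on the distribution of the nodes. They call this *dynamics concentration*. Min and Mallada [2] also asked when stability of the concentrated dynamics implies stability of a large network.

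The hypothesis $\lambda_2(L)\to\infty$ is severe for sparse infrastructure networks. With $n$ nodes and edge weights $\kappa$, the algebraic connectivity has order $\kappa/n$ on a square grid and $\kappa/n^2$ on a ring. Yet averaging can take place locally, with no coherence between distant nodes. This suggests that concentration is governed by a different property of the graph.

### 1.1 Our contribution

We identify this property as the size of a graph invariant $\mu(L)$, given in Definition 1.

- For bounded, nondegenerate i.i.d. nodes with a uniformly nonsingular averaged loop, concentration in operator norm holds **if and only if** $\mu(L_n)\to\infty$ (Theorem 5). The graphs are arbitrary undirected graphs with nonnegative weights. Whenever any deterministic model is asymptotically accurate, so is the harmonic-mean network.
- Edge weights $\kappa\gg\log^2n$ give $\mu\to\infty$ on all connected graphs. On the $d$-dimensional torus the exact condition is $\kappa\gg(\log n)^{2/d}$ (Proposition 6).
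- We give an answer to the stability question of [2]. Suppose that the harmonic-mean network is stable uniformly in the coupling gain and that the nodes obey a sector condition at high frequency. Then large $\mu$ gives stability and uniform-in-time error bounds with high probability (Theorem 7). For i.i.d. nodes that can be unstable, small $\mu$ forces a large gain, and forces instability under a sign condition (Theorem 8).
- For Lipschitz nonlinear nodes with a contracting average, edge weights of order $\log^3n$ make every node track the averaged dynamics to a prescribed accuracy, with high probability, on any large connected graph (Theorem 10).

The sufficient conditions also hold when a fixed list of nodes is placed on the graph at random.

### 1.2 Other related work

**Coherence and blended dynamics.** The closest results are those of [1,2]. They were extended to several coherent groups in stochastic block models in [5], and the coherent mode is used in grid specifications [6]. Nonlinear networks under strong coupling follow their averaged, or blended, dynamics [7,8,9], and [7] also considers averaging over many random agents. These strong-coupling estimates hold for every placement of the agents, so in general they cannot avoid a condition on $\lambda_2$ (Remark 9).

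**Scale-free stability.** The certificates of [10,11,12] constrain each node. Below a cutoff frequency, our stability condition constrains only the average node, apart from a uniform bound.

**Random operators.** The importance of rare atypical regions goes back to Lifshitz [13]. The scale $(\log n)^{2/d}$ appears in the work of Merkl and Wüthrich [14] on ground states in Euclidean boxes. See [15] for eigenvalue homogenization on lattices and [16] for Lifshitz tails under regular volume growth. Our criterion makes no geometric assumption.

The quantity we must bound is the norm of a random sum of rank-one matrices. Rudelson's inequality [17] and its dimension-free form [18] bound it through the norms of single terms. Applied directly on bounded-degree graphs they require $\kappa\gg\log n$, which is not necessary by Proposition 6. We work with subsums of logarithmically many terms. The proof adapts three known devices: splitting the hypercube adjacency operator into raising and lowering parts, as for Hamming balls [20]; truncation from the theory of spectral profiles [21]; and blocks of doubly exponential size [19].

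### 1.3 Paper organization

Section 2 sets up the problem and Section 3 characterizes concentration. Section 4 treats stability and time-domain response. Section 5 treats nonlinear nodes, Section 6 applies the results to generator networks, and Section 7 concludes. The longer proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $[n]=\{1,\dots,n\}$, $\mathbf 1$ is the all-ones vector, and $j=\sqrt{-1}$. The restriction of a vector $x$ to $J\subset[n]$ is $x_J$. Logarithms are natural, and $a_n\gg b_n$ means $a_n/b_n\to\infty$. A transfer matrix is *stable* if it is holomorphic and bounded in $\operatorname{Re}s>0$; otherwise its $\mathcal H_\infty$ norm is infinite. A norm involving the inverse of a singular matrix is also infinite.

## 2. Problem Setup

Let $L$ be the Laplacian of an undirected graph on $n\ge2$ nodes with weights $a_{ik}\ge0$, so that
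$$x^\top Lx=\sum_{i<k}a_{ik}(x_i-x_k)^2 .$$
The node dynamics $g_i(s)$ and the coupling dynamics $f(s)$ are nonzero real rational functions. Put $h_i=g_i^{-1}$ and $H=\operatorname{diag}\{h_i\}$. As in [1], the transfer matrix from nodal inputs to nodal outputs is
$$T(s)=\big(H(s)+f(s)L\big)^{-1}.$$

We consider two sources of randomness.

- **Model I.** The $g_i$ are i.i.d., with a law that does not depend on the graph.
- **Model P.** A fixed list of $n$ transfer functions is assigned to the nodes by a uniformly random permutation.

In both cases set
$$\hat h=\mathbb E\,h_1,\qquad \hat g=\hat h^{-1},\qquad \hat T(s)=\big(\hat h(s)I+f(s)L\big)^{-1}.$$
Thus $\hat T$ describes the same graph with the harmonic mean $\hat g$ at every node. In Model P, $\hat g$ is the coherent dynamics $\bar g$ of [1].

### 2.1 Motivating example: weakly attached groups

Take $N$ isolated groups of $m$ nodes, with very strong coupling inside each group. By [1], each group responds with its own harmonic mean. In Model I, the average of $h_i$ over one group deviates from $\hat h$ by about $m^{-1/2}$. The worst of the $N$ groups deviates by about $\sqrt{\log(2N)/m}$ when this number is below one. Concentration thus requires $m\gg\log(2N)$, and weak ties between the groups should not change this.

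We measure how firmly a nonempty set $A\subset[n]$ is attached by its grounded eigenvalue
$$\lambda(A)=\min\{x^\top Lx:\ \|x\|=1,\ x_i=0\text{ for }i\notin A\}.$$

**Definition 1.** The *stochastic connectivity* of $L$ is
$$\mu(L)=\min\ \max_{1\le k\le N}\ \max\Big\{\lambda(A_k),\ \frac{|A_k|}{\log(2N)}\Big\},$$
where the minimum is over all $N\ge1$ and all disjoint nonempty sets $A_1,\dots,A_N\subset[n]$.

The sets need not cover $[n]$. We write $\mu=\mu(L)$, which is always positive. A minimizing family satisfies
$$\lambda(A_k)\le\mu,\qquad 1\le|A_k|\le\mu\log(2N),\qquad k\in[N].\tag{1}$$

### 2.2 Goal of this work

The example suggests that a family as in (1), with $\mu$ bounded, obstructs concentration. We will prove this, and prove that on an arbitrary graph there is no other obstruction. The second statement is the difficult one. Concentration involves all slowly varying signals at once, whose supports overlap and have every size, while $\mu$ counts only disjoint sets.

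## 3. Concentration in Frequency Domain

Let $K=(I+L)^{-1}$. For $\xi\in\mathbb C^n$ define the norm
$$\|\xi\|_L=\big\|K^{1/2}\operatorname{diag}\{\xi_i\}K^{1/2}\big\| .$$
It measures how much of a nodal perturbation survives the smoothing performed by the network. Call a real random vector *centered* if its entries lie in $[-1,1]$, have mean zero, and are either independent or obtained by permuting a fixed vector uniformly at random.

**Lemma 2.**

1. *There is an absolute constant $C_0$ such that, for every $L$, every centered $\xi$ and every $q\ge\log(e+\mu)$,*
$$\big(\mathbb E\|\xi\|_L^q\big)^{1/q}\le C_0\sqrt{q/\mu}.$$
2. *Let $\eta_1,\dots,\eta_n$ be real, i.i.d., symmetric and bounded, with positive variance. There is $c>0$, depending only on their law, such that for every $L$,*
$$\mathbb P\big(\|\eta\|_L\ge c(1+\mu)^{-3/2}\big)\ge c .$$

The proof is in Appendix A. Neither bound involves $n$. The first is optimal up to a logarithm: the unit-weight complete graph has $\mu$ of order $n$, and $\|\xi\|_L\ge|\frac1n\sum_i\xi_i|$. Together the bounds show that one can test whether $\mu$ is large by sampling random signs and computing an eigenvalue.

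We will use the following consequence of Markov's inequality. If $Z\ge0$ satisfies $(\mathbb EZ^q)^{1/q}\le C\sqrt{q/\mu}$ for all $q\ge\log(e+\mu)$, then
$$\mathbb P(Z>t)\le(e+\mu)\exp\big(-\mu t^2/(eC)^2\big),\qquad t>0.\tag{2}$$
Indeed, take $q=\mu t^2/(eC)^2$. If this $q$ is not admissible, the right side exceeds one.

### 3.1 Concentration under high stochastic connectivity

Let $S\subset\mathbb C$ be compact. Conditions and suprema over $S$ omit the poles of $f$.

**Assumption 1.** There are $M,\rho,c_0>0$ such that:

1. almost surely, $|h_i(s)|\le M$ for all $i$ and all $s$ in $S_\rho=\{s:\operatorname{dist}(s,S)\le\rho\}$;
2. $|\hat h(s)+\lambda f(s)|\ge c_0(1+\lambda)$ for all $s\in S$ and $\lambda\ge0$.

The second condition keeps the poles of $\hat T$ away from $S$ for every graph. It concerns only the average node.

**Theorem 3.** *Let Assumption 1 hold in Model I or P. There is $c>0$, depending only on $S,M,\rho,c_0$, such that for every $L$ and $0<\epsilon\le1$,*
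$$\mathbb P\Big(\sup_{s\in S}\|T(s)-\hat T(s)\|>\epsilon\Big)\le(e+\mu)\,e^{-c\mu\epsilon^2}.$$

*Proof.* Let $\Delta(s)=(h_i(s)-\hat h(s))_{i\in[n]}$. For $z\in S_\rho$, the real and imaginary parts of $\Delta(z)/(2M)$ are centered. By the mean value property,
$$Z:=\sup_{s\in S}\|\Delta(s)\|_L\le\frac1{\pi\rho^2}\int_{S_\rho}\|\Delta(z)\|_L\,d\mathrm{Area}(z).$$
Lemma 2 and Minkowski's inequality show that $Z$ satisfies (2) with $C=4MC_0\,\mathrm{Area}(S_\rho)/(\pi\rho^2)$.

Fix $s\in S$ and put
$$B=K^{1/2}(\hat hI+fL)K^{1/2},\qquad X=K^{1/2}\operatorname{diag}\{\Delta_i\}K^{1/2}.$$
The matrix $B$ is normal with eigenvalues $(\hat h+\lambda f)/(1+\lambda)$, where $\lambda$ ranges over the spectrum of $L$. Hence $\|B^{-1}\|\le1/c_0$. If $Z\le c_0/2$, then $\|(B+X)^{-1}\|\le2/c_0$ and
$$\|T-\hat T\|=\big\|K^{1/2}(B+X)^{-1}XB^{-1}K^{1/2}\big\|\le 2Z/c_0^2 .$$
Apply (2) with $t=\epsilon\min\{c_0,c_0^2\}/2$. ∎

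### 3.2 Necessity of high stochastic connectivity

When $\mu$ is bounded, no deterministic model is arbitrarily accurate, even one tailored to the graph and to a single frequency.

**Theorem 4.** *In Model I, suppose that $s_0$ is not a pole of $f$, and that $h_1(s_0)$ is bounded and not almost surely constant. There is $c>0$, depending only on $|f(s_0)|$ and the law of $h_1(s_0)$, such that for every $L$ and every deterministic matrix $D$,*
$$\mathbb P\big(\|T(s_0)-D\|\ge c(1+\mu)^{-3}\big)\ge c .$$

*Proof.* Evaluate all functions at $s_0$, and let $|h_i|\le M$. Let $H',T'$ belong to an independent copy of the network, and write $Z=H-H'=\operatorname{diag}\{\zeta_i\}$. One of $\operatorname{Re}\zeta$ and $\operatorname{Im}\zeta$ satisfies the hypotheses of Lemma 2(2). Since $K$ is real, both have norm at most $\|\zeta\|_L$. So, for some $c_1>0$, we have $\|\zeta\|_L\ge c_1(1+\mu)^{-3/2}$ with probability at least $c_1$.

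The number $\|\zeta\|_L^2$ is the spectral radius of $KZKZ^*$, so it is at most $2M\|KZK\|$. If $T$ and $T'$ both exist, then
$$KZK=(KT^{-1})(T'-T)(T'^{-1}K).$$
The outer factors have norm at most $M+|f|$, because $\|K\|\le1$ and $\|KL\|\le1$. Therefore
$$\|T-D\|+\|T'-D\|\ge\frac{\|\zeta\|_L^2}{2M(M+|f|)^2}.$$
This also holds if either inverse fails to exist. The two terms on the left have the same law, so a union bound finishes the proof. ∎

Theorems 3 and 4 give the main result.

**Theorem 5.** *In Model I, let Assumption 1 hold. Suppose that $h_1(s_0)$ is not almost surely constant at some $s_0\in S$ that is not a pole of $f$. For any sequence of Laplacians $L_n$, the following are equivalent:*

1. *$\mu(L_n)\to\infty$;*
2. *$\sup_{s\in S}\|T_n(s)-\hat T_n(s)\|\to0$ in probability;*
3. *$\|T_n(s_0)-D_n\|\to0$ in probability for some deterministic matrices $D_n$.*

*Proof.* Theorem 3 shows that the first statement implies the second, and the second implies the third. By Theorem 4, the third fails if $\mu(L_n)$ has a bounded subsequence. ∎

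### 3.3 Stochastic connectivity of large graphs

**Proposition 6.** *Let $\ell_n=\log(2n)$.*

1. *Every graph has $\mu\ge\frac12\min\{\lambda_2(L),\,n/\ell_n\}$.*
2. *If the edges of weight at least $\kappa$ connect all nodes, then $\mu\ge\min\{n,\,(\kappa/\ell_n^2)^{1/3}\}$.*
3. *If every node has at least $D$ edges of weight at least one, then $\mu\ge D/(1+\ell_n)$.*
4. *Fix $d\ge1$ and consider the tori $(\mathbb Z/m\mathbb Z)^d$ with $n=m^d\to\infty$ and edge weights $\kappa_n$. Put $t_n=\kappa_n/\ell_n^{2/d}$. Then $\mu\to\infty$ if and only if $t_n\to\infty$, and $\mu\to0$ if and only if $t_n\to0$.*

*Proof.* Let $A$ belong to a minimizing family, so that $\lambda(A)\le\mu$ and $|A|\le\mu\ell_n$. Let $x$ be any unit vector supported on $A$.

1. We have $x^\top Lx\ge\lambda_2\big(1-(\mathbf 1^\top x)^2/n\big)\ge\lambda_2(1-|A|/n)$. So either $|A|>n/2$ or $\lambda(A)\ge\lambda_2/2$.

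2. If $A=[n]$, then $N=1$ and $\mu\ge n$. Otherwise choose $i$ with $x_i^2\ge1/|A|$. A path of at most $|A|$ edges of weight at least $\kappa$ leads from $i$ out of $A$. Cauchy–Schwarz along it gives $x_i^2\le|A|\,x^\top Lx/\kappa$. Thus $\mu\ge\lambda(A)\ge\kappa/|A|^2\ge\kappa/(\mu\ell_n)^2$.

3. Each node of $A$ has at least $D-|A|$ such edges leaving $A$. Thus $\mu\ge\lambda(A)\ge D-\mu\ell_n$.

4. Every set $B$ of at most $n/2$ nodes has at least $|B|^{1-1/d}$ boundary edges [22]. Cheeger's inequality for grounded eigenvalues [21] then gives $\lambda(A)\ge\kappa_n|A|^{-2/d}/(4d)$ when $|A|\le n/2$. Hence
$$\mu\ge\min\big\{n/(2\ell_n),\ (t_n/4d)^{d/(d+2)}\big\}.$$
Conversely, fix $\theta>0$. For large $n$ there are at least $\sqrt n$ disjoint cubes of side $k=\lfloor\theta\ell_n^{1/d}\rfloor$. Each has grounded eigenvalue $2d\kappa_n\big(1-\cos\frac{\pi}{k+1}\big)\le d\pi^2t_n/\theta^2$. So $\mu\le\max\{2\theta^d,\ d\pi^2t_n/\theta^2\}$ for large $n$. Both equivalences follow. ∎

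Under Assumption 1, diagonalizing $L$ gives
$$\frac1{M+|f(s)|\lambda_2}\le\Big\|\hat T(s)-\frac1n\hat g(s)\mathbf 1\mathbf 1^\top\Big\|\le\frac1{c_0(1+\lambda_2)} .$$
Together with Theorem 3 and Proposition 6(1), this recovers the rank-one limit of [1] under Assumption 1. It also separates two effects. The invariant $\mu$ decides whether the network follows the harmonic mean, and $\lambda_2$ decides whether the resulting model has rank one. On a ring the first requires $\kappa\gg\log^2n$ and the second requires $\kappa\gg n^2$.

## 4. Implications on Stability and Time-Domain Response

Stability involves the whole right half-plane, so we add a condition at high frequency.

**Assumption 2.** The function $f$ has no pole in $\operatorname{Re}s>0$, and:

1. Assumption 1 holds on every half-disc $\{\operatorname{Re}s\ge0,\ |s|\le r\}$, with constants that may depend on $r$;
2. there are $R,\gamma>0$ and deterministic numbers $\theta(s)$ of modulus one such that, almost surely, $f(s)$ is finite and
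$$\operatorname{Re}\big(\theta(s)f(s)\big)\ge0,\qquad \operatorname{Re}\big(\theta(s)h_i(s)\big)\ge1/\gamma$$
for all $i$ and all $s$ with $\operatorname{Re}s\ge0$ and $|s|\ge R$.

Individual nodes may be unstable. For example, take $f=1$ and $h_i=s+a_i$, with $a_i$ bounded and $\mathbb Ea_i>0$. Then the assumption holds with $\theta(s)=\bar s/|s|$. Section 6 treats generator models with $f=1/s$.

### 4.1 Response under high stochastic connectivity

Let $y$ and $\hat y$ be the zero-state responses of $T$ and $\hat T$ to an input $u$.

**Theorem 7.** *Let Assumption 2 hold in Model I or P, and let $0<\epsilon\le1$. There are $\Gamma,c>0$, depending only on the constants in Assumption 2 and, for $c$, on $\epsilon$, with the following property. For every $L$, with probability at least $1-(e+\mu)e^{-c\mu}$, the network is stable, $\|T\|_{\mathcal H_\infty}\le\Gamma$, and*
$$\sup_{t\ge0}\|y(t)-\hat y(t)\|\le\epsilon$$
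*simultaneously for all absolutely continuous inputs with $u(0)=0$ and $\int_0^\infty(\|u\|^2+\|\dot u\|^2)\,dt\le1$.*

*Proof.* For $\operatorname{Re}s\ge0$ and $|s|\ge R$,
$$\operatorname{Re}\big(\theta\,x^*(H+fL)x\big)\ge\|x\|^2/\gamma .$$
Hence $\|T(s)\|\le\gamma$ there, and likewise $\|\hat T(s)\|\le\gamma$. On the half-disc of radius $R$ we have $\|\hat T\|\le1/c_0$, where $c_0$ is the constant for that half-disc. So $\hat T$ is stable.

Let $r=\max\{R,\,8\gamma^2/(\pi\epsilon^2)\}$. By Theorem 3, with the stated probability, $\|T-\hat T\|\le\epsilon$ on the half-disc of radius $r$. On this event $T$ is bounded by $\Gamma=\max\{\gamma,1+1/c_0\}$ in the right half-plane, so it is stable. Fourier inversion, Cauchy–Schwarz and Plancherel's theorem give
$$\|y(t)-\hat y(t)\|^2\le\frac1{2\pi}\int_{\mathbb R}\frac{\|T(j\omega)-\hat T(j\omega)\|^2}{1+\omega^2}\,d\omega\le\frac{\epsilon^2}2+\frac{4\gamma^2}{\pi r}\le\epsilon^2 .\qquad∎$$

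### 4.2 Response under low stochastic connectivity

**Theorem 8.** *Let Assumption 2 hold in Model I, and put $\delta(\mu)=\exp\big(-\tfrac12e^{1/(2\mu)}\big)$.*

1. *Suppose that $g_1$ has a pole in $\operatorname{Re}s>0$ with positive probability. For every $\Gamma>0$ there is $\mu_0>0$ such that every $L$ with $\mu\le\mu_0$ satisfies $\mathbb P(\|T\|_{\mathcal H_\infty}\le\Gamma)\le\delta(\mu)$.*
2. *Suppose that $f>0$ on $(0,\infty)$ and that $\mathbb P(h_1(s_0)<0)>0$ for some real $s_0>0$. There is $\mu_0>0$ such that every $L$ with $\mu\le\mu_0$ satisfies $\mathbb P(T\text{ is stable})\le\delta(\mu)$.*

*Proof.* Take a family as in (1), and note that $2N\ge e^{1/\mu}$. Consider a property that a node has with probability $p>0$, and suppose $\mu\log(1/p)\le1/2$. All nodes of $A_k$ have the property with probability at least $p^{\mu\log(2N)}\ge(2N)^{-1/2}$. These $N$ events are independent. So, outside an event of probability at most $\exp(-\sqrt{2N}/2)\le\delta(\mu)$, there is a unit vector $\phi$ with $\phi^\top L\phi\le\mu$ that is supported on nodes having the property.

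1. There is $s_0$ with $\operatorname{Re}s_0>0$ such that $\mathbb P(|h_1(s_0)|\le\tau)>0$ for every $\tau>0$. Otherwise, by Cauchy's derivative estimate, each point of the open half-plane would have a neighborhood in which $h_1$ almost surely has no zero. Countably many of these cover the half-plane, contradicting the hypothesis.

   Use the property $|h_i(s_0)|\le\tau$ with $\tau=1/(4\Gamma)$, and put $x=K\phi$. Then $\phi-x=Lx$ and $\|Lx\|^2\le\phi^\top L\phi/4\le\mu/4$. At $s_0$,
$$\|(H+fL)x\|=\|H\phi+(fI-H)Lx\|\le\tau+(M+|f|)\sqrt\mu/2,$$
while $\|x\|\ge1-\sqrt\mu/2$. For small $\mu$ this gives $\|T(s_0)\|>\Gamma$.

2. Use the property $h_i(s_0)\le-\tau$, with $\tau>0$ small enough that it has positive probability. If $f(s_0)\mu<\tau$, then $\phi^\top(H(s_0)+f(s_0)L)\phi<0$. For real $s\ge R$, Assumption 2(2) and $f(s)>0$ force $h_i(s)>0$, so $H(s)+f(s)L$ is positive definite. By continuity, this real symmetric matrix is singular at some $s>s_0$. That point is a pole of $T$. ∎

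Under the hypotheses of part 2 there are thus two constants, independent of the graph and its size. The network is stable with probability at least $0.99$ when $\mu$ exceeds the larger, and with probability at most $0.01$ when $\mu$ is below the smaller.

**Remark 9.** Randomness of the placement is essential. Take $f=1$ and $n$ even, with $h_i=s-1$ for half of the nodes and $h_i=s+3$ for the others. Let the graph be connected, and let $v$ be an eigenvector for $\lambda_2$, signed so that its positive part $v_+$ has at most $n/2$ nonzero entries. Then
$$v_+^\top Lv_+\le v_+^\top Lv=\lambda_2\|v_+\|^2 .$$
If $\lambda_2<1$, covering the support of $v_+$ with unstable nodes makes the network unstable. On a large ring, stability for every placement therefore needs $\kappa\ge n^2/(4\pi^2)$. By Theorem 7 and Proposition 6, a constant multiple of $\log^2n$ suffices for 99% of placements.

## 5. Dynamics Concentration in Nonlinear Networks

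Lemma 2 controls a quadratic form, so it can also be used in Lyapunov arguments. Consider
$$\dot x_i=\sum_{l=1}^m w_{il}F_l(t,x_i)+\sum_k a_{ik}(x_k-x_i),\qquad x_i\in\mathbb R^d,\tag{3}$$
where the parameter vectors $w_i\in[0,1]^m$ are i.i.d. or are a uniformly random permutation of a fixed list. This includes any population with $m$ node types. The blended vector field is $\bar F=\sum_l(\mathbb Ew_{1l})F_l$. Fix a solution $\bar x$ of $\dot{\bar x}=\bar F(t,\bar x)$, and for $p\ge1$ let
$$E_p(t)=\Big(\frac1n\sum_i\|x_i(t)-\bar x(t)\|^{2p}\Big)^{1/(2p)}.$$

**Theorem 10.** *Suppose that each $F_l$ is continuous and $M$-Lipschitz in $x$, that $\|F_l(t,\bar x(t))\|\le M$ for $t\ge0$, and that for some $\alpha>0$,*
$$(x-x')^\top\big(\bar F(t,x)-\bar F(t,x')\big)\le-\alpha\|x-x'\|^2\quad\text{for all }t,x,x'.$$
*For every $\delta>0$ there is $c=c(m,M,\alpha,\delta)>0$ with the following property. Let $p\ge1$ and $\mu_p=\mu(L/p)$. With probability at least $1-m(e+\mu_p)e^{-c\mu_p}$, every solution of (3) satisfies*
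$$E_p(t)^2\le e^{-\alpha t}E_p(0)^2+2\delta^2\qquad\text{for all }t\ge0 .$$

The proof is in Appendix B. Fix an accuracy and a confidence level, and consider any sufficiently large connected graph. By Proposition 6(2) with $p=1$, edge weights of at least $C\log^2n$ suffice for mean-square tracking. For $p=\log(2n)$ we have $\max_i\|x_i-\bar x\|\le\sqrt e\,E_p$, so weights of at least $C\log^3n$ suffice for tracking at every node.

## 6. Application: Generator Networks That Are Passive on Average

In a linearized lossless power network, $f(s)=1/s$ and
$$h_i(s)=m_is+d_i+\psi_i(s).$$
Here $m_i$ is the inertia, $d_i$ is the damping, and $\psi_i$ models the turbine and governor. Suppose that $m_i$ and $d_i$ lie in a compact subset of $(0,\infty)$. Suppose also that $|\psi_i(s)|\le C/(1+|s|)$ in a fixed half-plane $\operatorname{Re}s\ge-\rho$ with $\rho>0$.

The stability theorem of [1] requires every node to be passive. We require only
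$$\mathbb E\big[d_1+\operatorname{Re}\psi_1(j\omega)\big]\ge d_0>0\qquad\text{for all }\omega\in\mathbb R.\tag{4}$$
By the minimum principle for bounded harmonic functions, (4) gives $\operatorname{Re}\hat h\ge d_0$ in the right half-plane. On the half-disc of radius $r$, where $|\hat h|\le M$,
$$|\hat h(s)+\lambda/s|\ge\max\{d_0,\ \lambda/r-M\}\ge c_0(1+\lambda)$$
for a suitable $c_0>0$. The sector condition holds with $\theta=1$, since $\psi_i\to0$ uniformly at infinity. So Assumption 2 holds.

For large $\mu$, Theorem 7 shows that with high probability the grid is stable and is approximated by $\hat T$, which decouples along the eigenvectors of $L$. Since $\hat T\mathbf 1=\hat g\mathbf 1$, a common disturbance $v(t)\mathbf 1$, with $v$ normalized as in Theorem 7, produces bus frequencies within $\epsilon$ of the response of $\hat g$ in root mean square. This holds however small $\lambda_2$ is.

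**Example 11.** Let a node have $h_i=s+1+4(1-s)/(1+s)^2$ with probability $p$, and $h_i=s+1$ otherwise, independently. The first type has an inverse-response turbine, as hydro units do. It is unstable in isolation, because its characteristic polynomial $s^3+3s^2-s+5$ has a negative coefficient. Since
$$\operatorname{Re}\frac{4(1-j\omega)}{(1+j\omega)^2}=\frac{4(1-3\omega^2)}{(1+\omega^2)^2}\ge-\frac94,$$
condition (4) holds for $0<p<4/9$. On a two-dimensional torus, the network is then stable with bounded gain, with probability tending to one, if $\kappa/\log n\to\infty$. Its $\mathcal H_\infty$ norm diverges in probability if $\kappa/\log n\to0$.

## 7. Conclusions

Under the stated boundedness and nonsingularity conditions, the only obstruction to dynamics concentration on an undirected graph is a family of weakly attached sets whose sizes are at most of order the logarithm of their number. The invariant that measures this obstruction also governs robust stability when some nodes are unstable.

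Several questions remain. The error rates in Theorems 3 and 4 do not match, and the stability transition is located only up to constant factors in $\mu$. For oscillatory nodal instabilities we proved divergence of the gain but not instability. Directed graphs and spatially correlated node dynamics are not covered.

## Appendix A. Proof of Lemma 2

Throughout, $\varepsilon_1,\varepsilon_2,\dots$ are independent uniform signs.

### A.1 A bound at one scale

**Lemma 12.** *Let $v_1,\dots,v_m\in\mathbb R^n$, let $p$ be a positive integer, and let $\sigma>0$. Suppose that for all $x$,*
$$\sum_{i=1}^m(v_i^\top x)^2\le\|x\|^2,\qquad \sum_{i\in J}(v_i^\top x)^2\le\sigma^2\|x\|^2\quad\text{whenever }|J|\le p.$$
*Then $X=\sum_i\varepsilon_iv_iv_i^\top$ satisfies $\mathbb P(\|X\|>2e\sigma)\le me^{-2p}$.*

*Proof.* Let $\mathcal P$ be the space of random vectors
$$F=\sum_{|J|\le p}F_J\prod_{i\in J}\varepsilon_i,\qquad F_J\in\mathbb R^n,$$
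with squared norm $\mathbb E\|F\|^2=\sum_J\|F_J\|^2$. Orthogonality of the monomials gives
$$\mathbb E[F^\top XF]=2\sum_{|J|\le p}\ \sum_{i\in J}(v_i^\top F_J)(v_i^\top F_{J\setminus\{i\}}).$$
By Cauchy–Schwarz, the absolute value is at most
$$2\Big(\sum_J\sum_{i\in J}(v_i^\top F_J)^2\Big)^{1/2}\Big(\sum_J\sum_{i=1}^m(v_i^\top F_J)^2\Big)^{1/2}\le2\sigma\,\mathbb E\|F\|^2 .$$
Let $\mathcal X$ be multiplication by $X$ followed by orthogonal projection onto $\mathcal P$. It is self-adjoint on $\mathcal P$, so its norm is at most $2\sigma$.

For a deterministic unit vector $x$ and $k\le p$, the vector $X^kx$ lies in $\mathcal P$. Hence $X^px=\mathcal X^px$ and $\mathbb E\|X^px\|^2\le(2\sigma)^{2p}$. Summing over an orthonormal basis of the span of the $v_i$ gives $\mathbb E\operatorname{tr}X^{2p}\le m(2\sigma)^{2p}$. Markov's inequality completes the proof. ∎

### A.2 The upper bound for signs

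Since $\|\xi\|_L\le1$ for centered $\xi$, we may assume $\mu\ge2$. Put $b=e+\mu\ge4$. We first show that for every integer $q\ge\log b$,
$$\mathbb P\big(\|\varepsilon\|_L>64e\sqrt{q/\mu}\big)\le e^{-q}.\tag{5}$$
Write $\langle x,y\rangle=x^\top(I+L)y$ and $\mathcal E(x)=\langle x,x\rangle$, so that
$$\|\varepsilon\|_L=\sup_{x\in\mathbb R^n\setminus\{0\}}\frac{|\sum_i\varepsilon_ix_i^2|}{\mathcal E(x)} .$$
We will split the nodes into layers and apply Lemma 12 to each layer, using quadratic forms that sum to at most $4\mathcal E$.

**Step 1: removing weak sets.** Call $A$ *weak* if $\lambda(A)<\mu$. For $r\ge-1$, let $m_r=2^{r-1}\mu$. Let $P_r$ be the union of a maximal disjoint family of weak sets of size at most $m_r$. If the family has $N\ge1$ members, Definition 1 forces $\log(2N)\le2^{r-1}$. Therefore
$$P_{-1}=P_0=\emptyset,\qquad |P_r|\le\mu e^{2^r}.$$

We claim that if $z$ vanishes on $P_r$, then for every $J\subset[n]$,
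$$\|z_J\|^2\le\frac{2|J|}{m_r}\|z\|^2+\frac2\mu z^\top Lz.\tag{6}$$
Put $t=\|z\|/\sqrt{m_r}$ and $y_i=(|z_i|-t)_+$. The support of $y$ has at most $m_r$ elements and avoids $P_r$. By maximality, it is empty or not weak. Since $|y_i-y_k|\le|z_i-z_k|$, we get $\mu\|y\|^2\le y^\top Ly\le z^\top Lz$. Now (6) follows from $z_i^2\le2t^2+2y_i^2$.

**Step 2: constructing the layers.** Let $K_i$ be the $i$th column of $K$, so that $x_i=\langle x,K_i\rangle$. We define increasing sets $U_r$, starting from $U_{-1}=U_0=\emptyset$. Given $U_r$, let $\Pi_r$ be the $\langle\cdot,\cdot\rangle$-orthogonal projection onto $\operatorname{span}\{K_i:i\in U_r\}$. Note that $x-\Pi_rx$ vanishes on $U_r$. Set
$$B_r=\{i:\ \mathcal E(\Pi_rK_i)>4^{-r}/\mu\},$$
so that $B_{-1}=B_0=\emptyset$. For $r\ge0$ set
$$U_{r+1}=U_r\cup B_r\cup P_{r+1}\cup\big(\{r+1\}\cap[n]\big).$$

If $\{u_a\}$ is a $\langle\cdot,\cdot\rangle$-orthonormal basis of the range of $\Pi_r$, then
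$$\sum_i\mathcal E(\Pi_rK_i)=\sum_a\|u_a\|^2\le|U_r| .$$
Hence $|B_r|\le4^r\mu|U_r|$. It follows by induction that $|U_r|\le b^{2^{r+1}}$, because
$$|U_{r+1}|\le(1+4^r\mu)\,b^{2^{r+1}}+\mu e^{2^{r+1}}+1\le b^{2^{r+1}}\,b^{\,r+2}\le b^{2^{r+2}} .$$
The layers $W_r=U_r\setminus U_{r-1}$, for $1\le r\le n$, partition $[n]$.

**Step 3: small subsets of a layer.** Let $p_r=2^{r+1}q$. For $x\in\mathbb R^n$ put $z^{(r)}=(\Pi_r-\Pi_{r-2})x$. For $i\in W_r$,
$$x_i=z^{(r)}_i+(\Pi_{r-2}x)_i .$$
Since $W_r$ avoids $B_{r-2}$,
$$(\Pi_{r-2}x)_i^2=\langle x,\Pi_{r-2}K_i\rangle^2\le4^{2-r}\mathcal E(x)/\mu .$$
The vector $z^{(r)}$ vanishes on $U_{r-2}$, which contains $P_{r-2}$. For $|J|\le p_r$, inequality (6) thus gives $\|z^{(r)}_J\|^2\le(32q/\mu)\,\mathcal E(z^{(r)})$. Combining the two bounds, for $J\subset W_r$ with $|J|\le p_r$,
$$\|x_J\|^2\le\frac{64q}\mu\Big(\mathcal E(z^{(r)})+2^{-r}\mathcal E(x)\Big).\tag{7}$$

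**Step 4: summing over the layers.** Define positive definite matrices $Q_r$ by
$$x^\top Q_rx=\|x_{W_r}\|^2+\mathcal E(z^{(r)})+2^{-r}\mathcal E(x).$$
The projections are nested, so $\sum_r\mathcal E(z^{(r)})\le2\mathcal E(x)$. Therefore $\sum_rx^\top Q_rx\le4\mathcal E(x)$.

By (7), the columns of $Q_r^{-1/2}$ indexed by $W_r$ satisfy Lemma 12 with $p=p_r$ and $\sigma=8\sqrt{q/\mu}$. Also $|W_r|\le b^{2^{r+1}}\le e^{p_r}$. So, outside an event of probability at most $e^{-p_r}$,
$$\Big|\sum_{i\in W_r}\varepsilon_ix_i^2\Big|\le16e\sqrt{q/\mu}\ x^\top Q_rx\qquad\text{for all }x .$$
Summing over $r$ and using $\sum_{r\ge1}e^{-p_r}\le e^{-q}$ proves (5).

Now let $q\ge\log b$ be real, and put $Y=\mu\|\varepsilon\|_L^2/(64e)^2$. Applying (5) with $\lceil q+t\rceil$ gives $\mathbb P(Y>q+1+t)\le e^{-t}$ for $t\ge0$. A standard exponential variable has $L^q$ norm at most $q$, so $(\mathbb EY^q)^{1/q}\le3q$. This proves part 1 for signs, with constant $64e\sqrt3$.

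### A.3 The upper bound for centered vectors

Suppose the entries of $\xi$ are independent. Given $\xi$, choose $\varepsilon_i=\pm1$ independently with probabilities $(1\pm\xi_i)/2$. Then the $\varepsilon_i$ are independent uniform signs and $\mathbb E[\varepsilon\mid\xi]=\xi$. Jensen's inequality gives $\mathbb E\|\xi\|_L^q\le\mathbb E\|\varepsilon\|_L^q$.

Suppose instead that $\xi$ is a random permutation of $\xi^0$. Then $\mathbb E\|\xi\|_L^q$ is a convex function of $\xi^0$ on the polytope $\{\xi^0\in[-1,1]^n:\mathbf 1^\top\xi^0=0\}$, so it suffices to treat a vertex. A vertex has $k=\lfloor n/2\rfloor$ entries equal to $1$, has $k$ entries equal to $-1$, and has one zero if $n$ is odd.

Generate its random permutation $\xi$ by ranking the entries of $\varepsilon$, with ties broken uniformly at random. Assign $1$ to the top $k$ positions and $-1$ to the bottom $k$. The joint law of $(\varepsilon,\xi)$ is invariant under permutations and under a global sign change. Hence $\mathbb E[\varepsilon\mid\xi]=a\xi$ for a constant $a$. Since $\xi$ maximizes $\varepsilon^\top\xi$ among the vertices,
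$$2ka=\mathbb E\,\varepsilon^\top\xi\ge\mathbb E\sum_{i=1}^k|\varepsilon_{2i-1}-\varepsilon_{2i}|=k .$$
So $a\ge1/2$, and Jensen's inequality gives $\mathbb E\|\xi\|_L^q\le2^q\,\mathbb E\|\varepsilon\|_L^q$. Part 1 follows with $C_0=128e\sqrt3$.

### A.4 The lower bound

Let $|\eta_i|\le M$ and $\mathbb E\eta_i^2=\sigma^2$. Every real vector $a$ satisfies $\mathbb E(a^\top\eta)^4\le3M^4\|a\|^4$. By the Paley–Zygmund inequality and symmetry,
$$\mathbb P\big(a^\top\eta\ge\sigma\|a\|/2\big)\ge\tfrac3{32}(\sigma/M)^4=:e^{-\beta},\qquad\beta>1.\tag{8}$$

Take a family as in (1), and let $\ell=\lceil\log(2N)/\beta\rceil$. Fix $k$, and let $\phi$ be a unit vector supported on $A_k$ with $\mathcal E(\phi)\le1+\mu$. Since $|A_k|\le\beta\mu\ell$, we can split $A_k$ into at most $\ell$ blocks, each of size at most $\lceil\beta\mu\rceil\le\beta(1+\mu)$.

By (8) and independence, with probability at least $e^{-\beta\ell}\ge e^{-\beta}/(2N)$, every block $J$ satisfies
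$$\sum_{i\in J}\eta_i\phi_i^2\ge\frac\sigma2\Big(\sum_{i\in J}\phi_i^4\Big)^{1/2}\ge\frac{\sigma}{2\sqrt{\beta(1+\mu)}}\sum_{i\in J}\phi_i^2 .$$
Summing over the blocks and dividing by $\mathcal E(\phi)$ gives $\|\eta\|_L\ge\frac{\sigma}{2\sqrt\beta}(1+\mu)^{-3/2}$ on this event. The events for different $k$ are independent, so at least one occurs with probability at least $1-\exp(-e^{-\beta}/2)$. ∎

## Appendix B. Proof of Theorem 10

Put $z_i=x_i-\bar x$ and $M'=M(1+1/\delta)$. The vectors $\xi^{(l)}=(w_{il}-\mathbb Ew_{il})_{i\in[n]}$ are centered. By Lemma 2 and (2), applied to the Laplacian $L/p$, with the stated probability
$$\|\xi^{(l)}\|_{L/p}\le\frac{\min\{1,\alpha/2\}}{mM'}\qquad\text{for all }l.\tag{9}$$
We work on this event.

For $z\in\mathbb R^d$ and fixed $t$, let $\varrho(z)=(\|z\|^2+\delta^2)^{1/2}$ and
$$\Phi(z)=\varrho^{2p-2}z,\qquad\Psi_0(z)=\varrho^{p-1}z,\qquad\Psi_l(z)=\varrho^{p-1}F_l(t,\bar x+z)/M'\quad(1\le l\le m).$$
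Since $\|F_l(t,\bar x+z)\|\le M(1+\|z\|)\le M'\varrho$, we have $\|\Psi_l\|\le\varrho^p$ for $0\le l\le m$.

Move $z$ along a segment with velocity $v$, and let primes denote derivatives along the segment. Then $\varrho'=z^\top v/\varrho$ and, almost everywhere,
$$v^\top\Phi'=\varrho^{2p-2}\big(\|v\|^2+2(p-1)\varrho'^2\big),\qquad\|\Psi_l'\|\le\varrho^{p-1}\big(\|v\|+(p-1)|\varrho'|\big).$$
Cauchy–Schwarz gives $\|\Psi_l'\|^2\le p\,v^\top\Phi'$. Integrating from $z_k$ to $z_i$ and using Cauchy–Schwarz again,
$$\|\Psi_l(z_i)-\Psi_l(z_k)\|^2\le p\,(z_i-z_k)^\top\big(\Phi(z_i)-\Phi(z_k)\big).\tag{10}$$

Define
$$V=\sum_i\varrho(z_i)^{2p},\qquad\mathcal D=\sum_{i<k}a_{ik}(z_i-z_k)^\top\big(\Phi(z_i)-\Phi(z_k)\big)\ge0 .$$
Evaluate the quadratic form of $I+L/p$ on each of the $d$ coordinates of $(\Psi_l(z_i))_{i\in[n]}$. By (10), the sum of these values is at most $V+\mathcal D$. Also $\Phi(z_i)^\top F_l(t,x_i)=M'\,\Psi_0(z_i)^\top\Psi_l(z_i)$. The definition of $\|\cdot\|_{L/p}$, Cauchy–Schwarz and (9) therefore give
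$$\Big|\sum_{l=1}^m\sum_i\xi^{(l)}_i\,\Phi(z_i)^\top F_l(t,x_i)\Big|\le\min\{1,\alpha/2\}\,(V+\mathcal D)\le\frac\alpha2V+\mathcal D .$$

In $\dot V/(2p)=\sum_i\Phi(z_i)^\top\dot z_i$, the coupling contributes $-\mathcal D$. Using the contraction of $\bar F$,
$$\frac{\dot V}{2p}\le-\alpha\sum_i\varrho(z_i)^{2p-2}\|z_i\|^2+\frac\alpha2V=-\frac\alpha2V+\alpha\delta^2\sum_i\varrho(z_i)^{2p-2}.$$
Let $Y=(V/n)^{1/p}$. By Hölder's inequality the last sum is at most $nY^{p-1}$, so $\dot Y\le-\alpha Y+2\alpha\delta^2$. Finally, $E_p^2\le Y\le E_p^2+\delta^2$ by Minkowski's inequality. Hence
$$E_p(t)^2\le e^{-\alpha t}\big(E_p(0)^2+\delta^2\big)+2\delta^2(1-e^{-\alpha t})\le e^{-\alpha t}E_p(0)^2+2\delta^2 .\qquad∎$$

## References

[1] H. Min, R. Pates, and E. Mallada, "A frequency domain analysis of slow coherency in networked systems," arXiv:2302.08438, 2023.

[2] H. Min and E. Mallada, "Dynamics concentration of large-scale tightly-connected networks," *IEEE Conf. Decision and Control*, 2019; arXiv:1903.06017.

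[3] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Automat. Control*, vol. 57, 2012.

[4] F. Paganini and E. Mallada, "Global analysis of synchronization performance for power systems: Bridging the theory-practice gap," *IEEE Trans. Automat. Control*, vol. 65, 2020.

[5] H. Min and E. Mallada, "Learning coherent clusters in weakly-connected network systems," arXiv:2211.15301, 2022.

[6] V. Häberle, K. Zhuang, X. He, L. Huang, G. Hug, and F. Dörfler, "Next-generation grid codes: Towards a new paradigm for dynamic ancillary services," arXiv:2601.07090, 2026.

[7] J. Kim, J. Yang, H. Shim, J.-S. Kim, and J. H. Seo, "Robustness of synchronization of heterogeneous agents by strong coupling and a large number of agents," *IEEE Trans. Automat. Control*, vol. 61, 2016.

[8] J. G. Lee and H. Shim, "A tool for analysis and synthesis of heterogeneous multi-agent systems under rank-deficient coupling," *Automatica*, vol. 117, 2020.

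[9] E. Panteley and A. Loría, "Synchronization and dynamic consensus of heterogeneous networked systems," *IEEE Trans. Automat. Control*, vol. 62, 2017.

[10] I. Lestas and G. Vinnicombe, "Scalable decentralized robust stability certificates for networks of interconnected heterogeneous dynamical systems," *IEEE Trans. Automat. Control*, vol. 51, 2006.

[11] R. Pates and E. Mallada, "Robust scale-free synthesis for frequency control in power systems," *IEEE Trans. Control Netw. Syst.*, vol. 6, 2019.

[12] D. Saba and D. Groß, "Certifying frequency stability for systems with line dynamics and heterogeneous bus dynamics," arXiv:2601.19000, 2026.

[13] I. M. Lifshitz, "The energy spectrum of disordered systems," *Adv. Phys.*, vol. 13, 1964.

[14] F. Merkl and M. V. Wüthrich, "Infinite volume asymptotics of the ground state energy in a scaled Poissonian potential," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 38, 2002.

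[15] M. Biskup, R. Fukushima, and W. König, "Eigenvalue fluctuations for lattice Anderson Hamiltonians," *SIAM J. Math. Anal.*, vol. 48, 2016.

[16] L. Shou, W. Wang, and S. Zhang, "Edge localization and Lifshitz tails for graphs with Ahlfors regular volume growth," arXiv:2604.01584, 2026.

[17] M. Rudelson, "Random vectors in the isotropic position," *J. Funct. Anal.*, vol. 164, 1999.

[18] R. van Handel, "Chaining, interpolation, and convexity II: The contraction principle," *Ann. Probab.*, vol. 46, 2018; arXiv:1610.05199.

[19] R. Latała, R. van Handel, and P. Youssef, "The dimension-free structure of nonhomogeneous random matrices," *Invent. Math.*, vol. 214, 2018.

[20] J. Friedman and J.-P. Tillich, "Generalized Alon–Boppana theorems and error-correcting codes," *SIAM J. Discrete Math.*, vol. 19, 2005.

[21] S. Goel, R. Montenegro, and P. Tetali, "Mixing time bounds via the spectral profile," *Electron. J. Probab.*, vol. 11, 2006.

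[22] B. Bollobás and I. Leader, "Edge-isoperimetric inequalities in the grid," *Combinatorica*, vol. 11, 1991.
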